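# The Round Complexity of Learning Linear Separators under Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an additive constant, how many rounds of interaction with the data an efficient algorithm needs to learn an origin-centered linear separator under an unknown isotropic log-concave distribution. The results hold for statistical queries, for locally private users, and for users who send short messages.

Without noise, the number of rounds needed for error $\epsilon$ is $\log_2\ln(1/\epsilon)\pm O(1)$. With adversarial label noise at a rate proportional to $\epsilon$, it is $\log_2\ln(1/\epsilon)+\log^*(1/\epsilon)\pm O(1)$. Earlier efficient algorithms for this setting use at least on the order of $\log(1/\epsilon)$ rounds. Earlier lower bounds for linear separators exclude only one round, and they do not apply to log-concave distributions.

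Our algorithm takes Newton steps inside a shrinking band. Our lower bound builds a log-concave distribution that releases one hidden direction per round.

## 1. Introduction

**Overview.** When examples are held by many users, a learner often sees them only through aggregate statistics. It broadcasts a batch of requests, waits for the replies, and then chooses the next batch. Waiting is slow, so the number of rounds is an important resource [Smith et al. 2017]. For linear separators, Daniely and Feldman [2019] and Dagan and Feldman [2020] proved that one round is not enough in the worst case. Neither result excludes two rounds, and both papers ask how many are required.

We answer this question for isotropic log-concave distributions, a standard setting for noise-tolerant learning. Localization algorithms for this setting reduce the error by a constant factor in each phase. We show that one round can nearly square the error, and that no efficient algorithm can sustain a faster pace.

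**Rounds, Queries and Noise.** Examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ come from a distribution $P$. Its marginal $D$ on $\mathbb R^d$ is unknown. It is *isotropic log-concave*: it has mean zero, identity covariance, and a density with concave logarithm. There is a unit vector $w^*$ with $\Pr[y\ne\mathrm{sign}(w^*\cdot x)]\le\eta$, and the labels are otherwise arbitrary. The learner must output, with probability at least $2/3$, a classifier $h$ with
$$\mathrm{err}(h)=\Pr_{x\sim D}[h(x)\ne\mathrm{sign}(w^*\cdot x)]\le\epsilon .$$

A *statistical query* [Kearns 1998] is a function $q(x,y)$ with values in $[-1,1]$. An algorithm of *cost* $N$ asks at most $N$ queries and receives each $\mathbf E_P\,q$ with an adversarial error of at most $1/N$. It uses $r$ *rounds* if its queries form $r$ batches, each chosen using only the answers to earlier batches. This model is closely tied to local differential privacy [Kasiviswanathan et al. 2011].

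**Previous Work.** Balcan et al. [2007] analyzed localization to a band around the current separator, and Balcan and Long [2013] extended the analysis to log-concave distributions. Balcan and Feldman [2015] gave a statistical query version. Awasthi et al. [2017] combined localization with hinge loss minimization to tolerate $\eta=\Omega(\epsilon)$ in polynomial time. These algorithms have $\Theta(\log(1/\epsilon))$ phases, each of which solves an optimization problem. The gradient method of Diakonikolas et al. [2020] has the same noise tolerance and takes polynomially many steps. We know of no earlier polynomial-cost algorithm with $o(\log(1/\epsilon))$ rounds, even without noise. Public unlabeled data changes the problem and can remove the need for interaction [Daniely and Feldman 2019; Su et al. 2022].

The one-round lower bounds above use discrete distributions. Lower bounds for many rounds are known for pointer chasing [Joseph et al. 2020] and for convex optimization with local oracles [Nemirovski 1994; Bubeck et al. 2019]. The latter do not cover statistical queries, which return global information.

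### 1.1 Our Results

Let $\log^*t$ be the number of applications of $\ln$ that bring $t$ to at most $1$. We assume $d\ge3$ and $0<\epsilon<1/10$.

**Theorem 1.1 (no noise).** *Let $\eta=0$.*

*(a) There is an algorithm with cost and running time $\mathrm{poly}(d,1/\epsilon)$ that learns in $\log_2\ln(1/\epsilon)+O(1)$ rounds.*

*(b) For every $K$ there is a $C$ such that, if $d\ge C\ln(1/\epsilon)$, every learner of cost at most $d^K$ uses at least $\log_2\ln(1/\epsilon)-C$ rounds.*

**Theorem 1.2 (adversarial label noise).** *Let $\eta=c_0\epsilon$.*

*(a) If $c_0$ is a small enough absolute constant, there is an algorithm with cost and running time $\mathrm{poly}(d,1/\epsilon)$ that learns in $\log_2\ln(1/\epsilon)+\log^*(1/\epsilon)+O(1)$ rounds.*

*(b) For every $K$ and every $c_0\in(0,1]$ there is a $C$ such that, if $d\ge C\ln(1/\epsilon)$, every learner of cost at most $d^K$ uses at least $\log_2\ln(1/\epsilon)+\log^*(1/\epsilon)-C$ rounds.*

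The algorithms are deterministic and output linear separators. The lower bounds allow randomization, unlimited computation and arbitrary output classifiers. Taking $d\ge1/\epsilon$ shows that they cover every learner of cost $\mathrm{poly}(d,1/\epsilon)$.

**Corollary 1.3.** *Both theorems hold for protocols in which each user holds one example and sends one message, with the number of users in place of the cost. The messages may be required either to be $O(1)$-locally differentially private or to have $O(\log d)$ bits.*

**Table I.** Rounds at polynomial cost under isotropic log-concave distributions.

| Noise | Earlier algorithms | Earlier lower bounds | This paper |
|---|---|---|---|
| none | $\Theta(\log\frac1\epsilon)$ phases | none | $\log_2\ln\frac1\epsilon\pm O(1)$ |
| $\eta=c_0\epsilon$ | $\Theta(\log\frac1\epsilon)$ phases | none | $\log_2\ln\frac1\epsilon+\log^*\frac1\epsilon\pm O(1)$ |

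### 1.2 Techniques

**A Newton step inside a band.** Suppose the current vector $w$ is within angle $\theta$ of the target, which is proportional to $w+e$. The signed first moment of the mistakes of $w$ is close to $He$, where $H$ is the second moment matrix along the current boundary. Both can be measured in one round. Log-concavity forces nearby slices of the density to be similar, with constants independent of $d$, so solving for $e$ leaves an error of about $\theta^2$.

As in Awasthi et al. [2017], restricting attention to a band limits the effect of the noise. Here that effect is $O(\eta\ln(\theta/\eta))$, which produces the $\log^*$ term. Diakonikolas et al. [2018] use a recursion of this kind for Gaussian marginals. Chen et al. [2024] use Newton steps with a shrinking bandwidth for binary response models, under smoothness assumptions on the distribution and the noise.

**One direction per round.** The hard target is essentially $\sum_j\theta_jv_j$, for random orthonormal $v_j$ and rapidly decreasing $\theta_j$. Such sequences are familiar from parallel optimization [Nemirovski 1994] and from staircase functions [Abbe et al. 2022]. We hide each direction by moment matching [Diakonikolas et al. 2017], conditionally on the coordinates that the learner already knows. The main work is to match these moments exactly while keeping the distribution log-concave.

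**Paying with curvature, then with noise.** To hide $v_j$, we perturb the density by a relative amount $\theta_j/\theta_{j-1}$ in a band of width $\theta_{j-1}$. This changes the curvature of the log-density by about $\theta_j/\theta_{j-1}^3$. A log-concave density can have curvature nearly $1/\theta$ at distance $\theta$ from the boundary, for all small $\theta$ at once. We can therefore afford $\theta_j\approx\theta_{j-1}^2$. Once $\theta_j$ is close to $\eta$, we hide further directions by flipping labels far out in the tails.

## 2. Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\angle(w,w')$ for the angle between two vectors.

**Lemma 2.1** [Lovász and Vempala 2007; Klivans et al. 2009]. *Let $D$ be isotropic log-concave.*

*(a) The projection of $D$ onto any subspace is isotropic log-concave.*

*(b) In dimension at most $3$, its density satisfies $f(x)\le Ce^{-c\|x\|}$ everywhere, and $f(x)\ge c$ when $\|x\|\le1/9$.*

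*(c) $c\,\angle(w,w^*)\le\mathrm{err}(w)\le C\,\angle(w,w^*)$.*

Part (c) follows by integrating (b) over a planar wedge.

We also query unbounded functions with second moment $O(1)$. Clipping such a function at $\pm1/\tau$ changes its mean by $O(\tau)$. One bounded query with error $\tau^2$ therefore gives its mean to within $O(\tau)$.

## 3. Learning in few rounds

In Algorithm 1, $\eta$ is either $0$ or $c_0\epsilon$. When $\eta=0$, the terms that contain $\eta$ are omitted.

> **Algorithm 1. Localized Newton iteration**
>
> 1. In $O(1)$ rounds, find a unit vector $w$ with $\angle(w,w^*)\le\theta_0$ (Appendix A). Set $\theta=\theta_0$.
> 2. While $\theta>\epsilon/C_3$:
>    - Set $\beta=C_1\theta\ln\min\{1/\theta,\ \theta/\eta\}$. Write $x=sw+x'$ with $x'\perp w$.
>    - In one round, estimate
>    $$g=\mathbf E\Big[\tfrac{y-\mathrm{sign}(s)}2\,x'\,\mathbf 1\{|s|\le\beta\}\Big],\qquad H=\tfrac1{2\beta}\,\mathbf E\big[x'x'^{\top}\mathbf 1\{|s|\le\beta\}\big],$$
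>    so that $\|\hat g-g\|\le\theta^2$ and $\|\hat H-H\|\le\theta$.
>    - Replace $w$ by the unit vector along $w+\hat H^{-1}\hat g$, taking the inverse on $w^\perp$.
>    - Replace $\theta$ by $C_2\max\{\theta^2\ln(1/\theta),\ \eta\ln(\theta/\eta)\}$.
> 3. Output $w$.

**Theorem 3.1.** *For suitable absolute constants, Algorithm 1 satisfies Theorems 1.1(a) and 1.2(a).*

The constant $C_3$ is the upper constant in Lemma 2.1(c), and $C_1,C_2$ come from Lemma 3.3. We then choose $\theta_0$ small, and finally $c_0$ small. Inside the loop, we may thus assume that $\theta$ and $\beta$ are small and that $\theta/\eta$ is large.

### 3.1 Nearby slices of a log-concave density

**Lemma 3.2.** *Let $f(s,t)$ be an isotropic log-concave density on $\mathbb R\times\mathbb R^2$, and let $\beta\le1/40$. Put $\mathrm{osc}(t)=\sup_{|s|,|s'|\le\beta}|f(s,t)-f(s',t)|$. Then $\int\|t\|^2\,\mathrm{osc}(t)\,dt\le C\beta$.*

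*Proof.* Let $\lambda=20\beta$. For $|s|,|s'|\le\beta$ we can write
$$(s,t)=(1-\lambda)\Big(s',\frac t{1-\lambda}\Big)+\lambda(s'',0),\qquad |s''|\le\frac1{10}.$$
Log-concavity, together with $f(s'',0)\ge c$ and $f\le C$, gives $f(s,t)\ge e^{-C\beta}f(s',t/(1-\lambda))$. Applying this twice, we get for all $|s|\le\beta$ that
$$e^{-C\beta}f\big(0,t/(1-\lambda)\big)\le f(s,t)\le e^{C\beta}f\big(0,(1-\lambda)t\big).$$
After a change of variables, the integral in the lemma is therefore at most
$$\big(e^{C\beta}(1-\lambda)^{-4}-e^{-C\beta}(1-\lambda)^4\big)\int\|t\|^2f(0,t)\,dt=O(\beta).\qquad\square$$

### 3.2 The progress made in one round

**Lemma 3.3.** *If $\angle(w,w^*)\le\theta$ before an iteration, the same holds after it.*

*Proof.* The target is a positive multiple of $w+e$, where $e\perp w$ and $\|e\|\le2\theta$. Fix a unit vector $a\perp w$. Project $D$ onto a three-dimensional subspace containing $w,e,a$, and call the resulting density $f(s,t)$. Let $\bar f(t)$ be its average over $|s|\le\beta$. Then
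$$a^\top He=\int(a\cdot t)(e\cdot t)\bar f(t)\,dt,\qquad a^\top Ha=\int(a\cdot t)^2\bar f(t)\,dt\ge c.$$

Define $g^\circ$ like $g$, but with the clean label $\mathrm{sign}(s+e\cdot t)$. Then
$$a\cdot g^\circ=\int(a\cdot t)\int_{-e\cdot t}^0\mathbf 1\{|s|\le\beta\}f(s,t)\,ds\,dt .$$
Where $|e\cdot t|\le\beta$, the integrands of $a\cdot g^\circ$ and $a^\top He$ differ by at most $2\theta\|t\|^2\mathrm{osc}(t)$. Elsewhere $\|t\|\ge\beta/(2\theta)$, and both are at most $C\theta\|t\|^2e^{-c\|t\|}$ in absolute value.

For the noise, split according to whether $|a\cdot t|\le T$. This gives $|a\cdot(g-g^\circ)|\le\eta T+C\beta e^{-cT}$. Take $T=C\ln(2+\beta/\eta)$ and apply Lemma 3.2. Since $a$ was arbitrary,
$$\|g-He\|\le C\big(\theta\beta+\theta e^{-c\beta/\theta}+\eta\ln(2+\beta/\eta)\big).$$
For large $C_1$, the middle term is at most $\max\{\theta^2,\eta\}$. Also $H\succeq cI$ on $w^\perp$, so $\|\hat H^{-1}\|\le C$. Hence
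$$\|\hat H^{-1}\hat g-e\|\le C\|\hat g-\hat He\|\le C_2\max\{\theta^2\ln(1/\theta),\ \eta\ln(\theta/\eta)\}.$$
Finally, $\angle(w+e',w+e)\le\|e'-e\|$ whenever $e,e'\perp w$. $\square$

### 3.3 Counting the rounds

*Proof of Theorem 3.1.* Lemmas 3.3 and 2.1(c) give the error bound. Each iteration asks $O(d^2)$ queries to accuracy $\mathrm{poly}(\epsilon/d)$, and each decreases $\theta$. We count the iterations according to the term that attains the maximum.

If the first term does, then $\ell=\ln(1/\theta)$ becomes $\ell'=2\ell-\ln(C_2\ell)$. The potential $\Phi(\ell)=\ell-2\ln(C_2\ell)$ satisfies
$$\Phi(\ell')\ge2\ell-\ln(C_2\ell)-2\ln(2C_2\ell)\ge2\Phi(\ell).$$
It starts above $1$ and never decreases. So there are at most $\log_2\ln(1/\epsilon)+O(1)$ such iterations.

If the second term does, then $L=\theta/(2C_2\eta)$ becomes $\frac12\ln(2C_2L)\le\ln L$. Since $L$ never increases, there are at most $\log^*(1/\epsilon)+O(1)$ such iterations. There are none when $\eta=0$. $\square$

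## 4. A matching lower bound

Fix an integer $k\ge2$. In this section, constants may depend on $k$. Let $\mathrm{He}_b$ be the Hermite polynomials for the standard Gaussian density $\varphi$, and write $z_{\le j}=(z_1,\dots,z_j)$.

**Definition 4.1.** A distribution on $\mathbb R^m\times\{\pm1\}$ with density $A_y(z)$ is a *$k$-chain* if, at every *level* $j=2,\dots,m$,
$$\int z_{j-1}^a\,\mathrm{He}_b(z_j)\,A_y(z)\,dz_{j-1}\cdots dz_m=0\tag{$*_j$}$$
for all $z_{\le j-2}$, both labels $y$, and all $0\le a\le k$ and $1\le b\le k$.

Informally, given the label and $z_{\le j-2}$, low-degree statistics cannot distinguish $z_j$ from a Gaussian that is independent of $z_{j-1}$.

### 4.1 Base densities and parameters

By multiplying a bump function by suitable polynomials, we obtain smooth functions $U_0,\dots,U_k$ supported in $[-1,1]$ with $\int U_a(t)t^{a'}dt=\mathbf 1\{a=a'\}$ for $0\le a,a'\le k$. Let $\tilde U_0,\dots,\tilde U_k$ be such functions supported in $[1,2]$. Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\bar\omega=1-\omega$.

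**Lemma 4.2.** *Let $\kappa(t)=(1+t^2)^{-3/4}$. There is a smooth even density $\nu=e^{-\psi}$ whose first $k$ moments are those of $\varphi$ and which satisfies $c\kappa\le\psi''\le C\kappa$. In particular, $|\psi'|\le C$ and $\nu(t)\le Ce^{-c|t|}$.*

*Proof.* Let $\psi_R''(t)=\kappa(t/R)$ with $\psi_R(0)=\psi_R'(0)=0$. By dominated convergence, the moments of $(2\pi)^{-1/2}e^{-\psi_R}$ of orders $0,\dots,k$ tend to those of $\varphi$ as $R\to\infty$. Correct them by adding the even part of a combination of the $U_a$. The correction is supported in $[-1,1]$ and tends to zero with its first two derivatives. So a large fixed $R$ works. $\square$

The second density supplies curvature near the boundary. For $u>0$ let
$$\kappa_0(u)=\frac1{u(1+\ln^2u)} .$$
This function is decreasing, has integral $\pi$, and satisfies $|\kappa_0'(u)|\le2\kappa_0(u)/u$. Let $\rho=e^{-\Psi}$ be the even density with $\Psi'(u)=\int_0^u\kappa_0$ for $u\ge0$. Then $\Psi$ is convex, $|\Psi'|\le\pi$, and $\rho(u)\le Ce^{-c|u|}$.

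Given integers $2\le J\le m$ and scales $1=\theta_1>\dots>\theta_m>0$, define
$$\delta_j=\frac{\theta_j}{\theta_{j-1}},\qquad u_j=\sum_{i\le j}\theta_iz_i,\qquad\mu(z)=\rho(u_J)\prod_{i=2}^m\nu(z_i).$$
The function $\mu$ is an even log-concave probability density.

**Theorem 4.3.** *There is a constant $c_1>0$ with the following property. Suppose that*
$$\sum_{j=2}^m\delta_j^{1/16}\le c_1\qquad\text{and}\qquad\sum_{j=2}^J\delta_j\,\frac{1+\ln^2\theta_{j-1}}{\theta_{j-1}}\le c_1.\tag{1}$$
*Then there is a $k$-chain whose marginal density on $\mathbb R^m$ is even, log-concave, and between $\mu/2$ and $2\mu$, and for which*
$$\Pr[y\ne\mathrm{sign}(u_m)]\le C\sum_{j>J}\frac{\theta_j}{\ln(1/\delta_j)} .$$
*In particular, there is no noise when $J=m$.*

We prove this in Sections 4.2–4.4. There $\mathbf E$ refers to independent coordinates with density $\nu$. We choose $c_1$ last, so every $\delta_j$ may be assumed small compared with the other constants. Since $\sum_{i\ge j}\theta_i\le2\theta_j$, convexity gives, for $j\ge2$,
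$$\mathbf E\exp\Big(c\sum_{i\ge j}\theta_i|z_i|/\theta_j\Big)\le C.\tag{2}$$

### 4.2 Correcting one level at a time

Dividing suitable combinations of the $U_a$ by $\nu$ gives smooth functions $D_0,\dots,D_k$, supported in $[-1,1]$, with $\mathbf E[D_b\mathrm{He}_{b'}]=\mathbf 1\{b=b'\}$ for $0\le b,b'\le k$. In particular, $\mathbf E D_b=0$ for $b\ge1$.

Let $R_i=\delta_i^{-1/4}$ and define the cutoff
$$\chi_i(t)=\omega(|t|/R_i)+\sum_{b=0}^k\mathbf E\big[\bar\omega(|z|/R_i)\mathrm{He}_b(z)\big]\,D_b(t).$$
The coefficients in the sum are $O(e^{-cR_i})$. So $\chi_i\ge0$ everywhere, and $\chi_i\ge1/2$ on $[-1,1]$. By construction,
$$\mathbf E[\chi_i\mathrm{He}_b]=\mathbf 1\{b=0\}\qquad(0\le b\le k).\tag{3}$$
Put $X_j=\prod_{i>j}\chi_i(z_i)$. By (1), we have $0\le X_j\le2$, and
$$\sum_{i>j}\theta_i|z_i|\le\sum_{i>j}2\theta_{i-1}\delta_i^{3/4}\le\theta_j\quad\text{on the support of }X_j.\tag{4}$$

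The cutoffs separate the levels, as the following direct consequence of (3) shows.

**Lemma 4.4.** *A summand $\Gamma(z_{\le j})\,X_j\prod_{i>j}\nu(z_i)$ of $A_y$ contributes nothing to $(*_l)$ for $l>j$. Integrating out $z_{j+1},\dots,z_m$ turns it into $\Gamma$. Hence it affects $(*_l)$ for $l<j$ only through $\int\Gamma\,dz_j$.*

When working at level $j$, we abbreviate
$$\theta=\theta_{j-1},\qquad\delta=\delta_j,\qquad s=u_{j-1}.$$
The next lemma cancels the moments of a function of $s$ using only the strip $\theta\le s\le2\theta$.

**Lemma 4.5.** *Let $W(z_{\le j-1})>0$, with $\ln W$ being $C$-Lipschitz in $z_{j-1}$. Let $B$ satisfy $\int e^{2C|t|}|B(\theta t)|\,dt<\infty$, and define*
$$\mathcal NB=-\sum_{a=0}^k\tilde U_a(s/\theta)\int t^aB(\theta t)\,\frac{W(z_{\le j-2},\ z_{j-1}+t-s/\theta)}{W(z_{\le j-1})}\,dt .$$
*Then $\int z_{j-1}^a\,(B(s)+\mathcal NB)\,W\,dz_{j-1}=0$ for all $z_{\le j-2}$ and $0\le a\le k$.*

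*Proof.* With $z_{\le j-2}$ fixed, $s/\theta-z_{j-1}$ is constant. So we may integrate in the variable $s/\theta$ and test against its powers. The defining property of the $\tilde U_a$ makes each moment of $W\,\mathcal NB$ the negative of the corresponding moment of $WB$. $\square$

Our distribution has the form
$$A_y(z)=\mu(z)\Big[\frac{1+yF(z)}2+G(yz)\Big],\qquad F=\mathrm{sign}(u_m)+\sum_{j>J}e_j(z_{\le j})X_j,\qquad G=\sum_{j=2}^JG_j.\tag{5}$$
The functions $e_j$ flip labels, and the functions $G_j$ change the marginal. Each $\mu e_jX_j$ and each $\mu G_j$ will be a summand of the kind in Lemma 4.4. That lemma also applies to their reflections under $z\mapsto-z$, because $\nu$ is even.

### 4.3 Levels paid for with noise

**Lemma 4.6.** *The functions $e_j$, for $j>J$, can be chosen so that $(*_j)$ holds and:*

*(i) $|e_j|\le2\delta_j^{1/4}$, and $e_jX_j\,u_m\le0$ everywhere.*

*(ii) $\mathbf E_{z_j}e_j=\bar e_j(u_{j-1})$ for an odd function $\bar e_j$ supported in $[-2\theta_{j-1},2\theta_{j-1}]$.*

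*(iii) $\int\mu|e_j|X_j\le C\theta_j/\ln(1/\delta_j)$.*

*Proof.* We go from $j=m$ downwards. Once the $e_l$ with $l>j$ are known, define
$$S_j(u_j)=\mathbf E\Big[\mathrm{sign}(u_m)+\sum_{l>j}\bar e_l(u_{l-1})\ \Big|\ z_{\le j}\Big].$$
This function is odd. By (i), (ii), (1) and (2),
$$|S_j(u)-\mathrm{sign}(u)|\le Ce^{-c|u|/\theta_j}.\tag{6}$$
The same definition and bound will be used for $j=J$.

For $1\le b\le k$, let $B_b(s)=\mathbf E[\mathrm{He}_b(z)S_j(s+\theta_jz)]$. Since $\mathbf E\,\mathrm{He}_b=0$, we may subtract $\mathrm{sign}(s)$ from $S_j$ inside the expectation. This gives $|B_b(s)|\le Ce^{-c|s|/\theta_j}$.

The summand $\mu/2$ of (5) contributes nothing at level $j>J$. By Lemma 4.4, condition $(*_j)$ is therefore
$$\int z_{j-1}^a\big(B_b(s)+\mathbf E_{z_j}[\mathrm{He}_b(z_j)e_j]\big)\,W\,dz_{j-1}=0,\qquad W=\rho(u_J)\nu(z_{j-1}).\tag{7}$$

*The main correction.* Let $\Lambda$ be the linear functional on polynomials of degree at most $k$ with $\Lambda(1)=0$ and $\Lambda(\mathrm{He}_b)=\int B_b=O(\theta_j)$. Set $T=c\ln(1/\delta)$ and
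$$M(z)=\frac1{\nu(z)}\sum_{a=1}^k\Lambda(z^a)\,T^{-a-1}U_a(z/T).$$
Then $M$ is supported in $[-T,T]$, and
$$\mathbf EM=0,\qquad\mathbf E[M\,\mathrm{He}_b]=\int B_b,\qquad\mathbf E|M|\le C\theta_j/T.$$
Also $|M|\le C\theta_je^{CT}\le\theta_j\delta^{-1/4}$, if the constant in $T$ is small. With $\sigma=\theta\sqrt\delta$, put
$$e'=-\frac{\mathbf 1\{\sigma\le|s|\le2\sigma\}}{2\sigma}\,\big(M(z_j)+\mathrm{sign}(s)|M(z_j)|\big).$$
We have $e's\le0$ and $|e'|\le\delta^{1/4}$.

*The remainder.* The function $\tilde B_b=B_b+\mathbf E_{z_j}[\mathrm{He}_b\,e']$ has integral zero, because the term containing $\mathrm{sign}(s)$ is odd. In the formula for $\mathcal N\tilde B_b$, the factor that multiplies $\tilde B_b(\theta t)$ differs from its value at $t=0$ by at most $C|t|e^{C|t|}$. Therefore
$$|\mathcal N\tilde B_b|\le C\int|t|e^{C|t|}|\tilde B_b(\theta t)|\,dt\le C(\delta^2+\delta^{3/2}T^k)=o(\delta^{5/4})$$
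as $\delta\to0$. Define $e_j=e'+e''$, where
$$e''=\sum_{b=1}^k(\mathcal N\tilde B_b)\,D_b(z_j)-\delta^{5/4}\,\mathrm{sign}(s)\,\mathbf 1\{\theta\le|s|\le2\theta\}\,\chi_j(z_j).$$
The last term dominates the sum, so $e''s\le0$. By (3), that term contributes nothing to (7). Lemma 4.5 now gives (7).

*Properties (i)–(iii).* By (4), on the support of $e'X_j$ we have $|u_m-s|\le\theta_j(T+1)<\sigma$. On the support of $e''X_j$ we have $|u_m-s|\le2\theta\delta^{3/4}+\theta_j<\theta$. In both cases $u_m$ has the sign of $s$, which proves (i). Part (ii) follows from $\mathbf EM=\mathbf ED_b=0$. For (iii), use $\rho\le C$, integrate over $z_1$ first, and recall that $\mathbf EX_j=1$. The result is at most $C(\mathbf E|M|+\theta\delta^{5/4})\le C\theta_j/\ln(1/\delta)$. $\square$

### 4.4 Levels paid for with curvature

Fix $2\le j\le J$. By (1), $\delta\le\theta$. Integrating $\mu(1+F)/2$ over $z_{J+1},\dots,z_m$ leaves $\rho_+(u_J)\prod_{i=2}^J\nu(z_i)$, where $\rho_+=\rho\,(1+S_J)/2$.

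Let $z'_j,\dots,z'_J$ be fresh independent coordinates, and let $Z=\sum_{i=j}^J\theta_iz_i'$. Put $\tilde\rho(u)=\rho(u)\bar\omega(8u/\theta)$. This function is smooth and equals $\rho$ for $u\ge\theta/4$. For $1\le b\le k$ define
$$B_b(s)=\mathbf E[\mathrm{He}_b(z'_j)\rho_+(s+Z)],\qquad B_b^{\rm far}(s)=\bar\omega(s/\theta)\,\mathbf E[\mathrm{He}_b(z'_j)\tilde\rho(s+Z)],$$
and $B_b^{\rm near}=B_b-B_b^{\rm far}$. We cancel the far part pointwise, and the near part through its moments:
$$G_j=\frac{X_j}{\rho(u_J)}\sum_{b=1}^kD_b(z_j)\,\big(\mathcal NB_b^{\rm near}-B_b^{\rm far}(s)\big).$$
Here $\mathcal N$ uses $W=\nu(z_{j-1})$ if $j\ge3$, and $W=1$ if $j=2$. On the support of $G_j$ we have $s\ge\theta$ and $|z_j|\le1$. By (4), both $u_J$ and $u_m$ are then at least $\theta/2$.

**Lemma 4.7.** *We have $|B_b^{\rm near}(\theta t)|\le Ce^{-c|t|/\delta}+C\theta_j\mathbf 1\{0<t\le2\}$, and $(*_j)$ holds.*

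*Proof.* Subtract $\rho(s)\mathbf 1\{s>0\}$ from $\rho_+(s+Z)$ in the definition of $B_b$. Since $\rho$ is bounded and Lipschitz, (2) and (6) give
$$|B_b(s)|\le Ce^{-c|s|/\theta_j}+C\theta_j\mathbf 1\{s>0\}.$$
Next,
$$B_b^{\rm near}(s)=\omega(s/\theta)B_b(s)+\bar\omega(s/\theta)\,\mathbf E[\mathrm{He}_b(z'_j)(\rho_+-\tilde\rho)(s+Z)].$$
The second term vanishes unless $s\ge\theta$. It is at most $Ce^{-cs/\theta_j}$ in absolute value, by (2) when $|Z|>s/2$ and by (6) otherwise. This proves the bound.

By Lemma 4.4 and $\mathbf ED_b=0$, no $G_l$ with $l\ne j$ contributes to $(*_j)$. For $y=1$, the condition thus reads
$$\int z_{j-1}^a\big(B_b-B_b^{\rm far}+\mathcal NB_b^{\rm near}\big)W\,dz_{j-1}=0,$$
which is Lemma 4.5. The case $y=-1$ follows by reflection, since $S_J$ is odd. $\square$

It remains to compare $G_j$ with the curvature of $\mu$. At a point $z$ with $u_J\ne0$, the Hessian of $-\ln\mu$ is at least $cQ_z$, where
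$$Q_z(\xi)=\kappa_0(|u_J|)\Big(\sum_{i\le J}\theta_i\xi_i\Big)^2+\sum_{i=2}^m\kappa(z_i)\xi_i^2 .$$
For a twice differentiable function $f$, define at $z$
$$[f]=|f|+\sup_{Q_z(\xi)\le1}|\partial_\xi f|+\tfrac12\sup_{Q_z(\xi)\le1}|\partial_\xi^2f| .$$
The product rule gives $[f_1f_2]\le[f_1][f_2]$. For a linear form $\ell$, write $\|\ell\|_z=\sup_{Q_z(\xi)\le1}|\ell(\xi)|$.

**Lemma 4.8.** *Let $Y=(1+\ln^2\theta)/\theta$. Then $[G_j]\le C\delta Y$.*

*Proof.* Fix a point in the support of $G_j$. Put $\Delta=u_J-s$, so that $|\Delta|\le2\theta_j$. For $i\ge2$ we have $\|z_i\|_z=\kappa(z_i)^{-1/2}\le1+|z_i|$, so (4) gives $\|\Delta\|_z\le C\theta_j$. Since $\kappa_0(s)\le1/\theta$, it follows that
$$\|\Delta\|_z\le C\kappa_0(s)^{-1/2},\qquad\|s\|_z\le\|u_J\|_z+\|\Delta\|_z\le C\kappa_0(s)^{-1/2}.$$
In particular, $\|s/\theta\|_z^2\le CY$ when $s\le2\theta$. Now write
$$G_j=X_j\,\frac{\rho(s)}{\rho(u_J)}\sum_{b=1}^kD_b(z_j)\Big(\frac{\mathcal NB_b^{\rm near}}{\rho(s)}-\frac{B_b^{\rm far}(s)}{\rho(s)}\Big).$$

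*The common factors.* Clearly $[D_b(z_j)]\le C$. On the support of $\chi_i$ we have $\kappa\ge cR_i^{-3/2}$, so $[\chi_i(z_i)]\le1+CR_i^{-1/4}$. By (1), $[X_j]\le C$.

The logarithm of $\rho(s)/\rho(u_J)$ is $\Psi(s+\Delta)-\Psi(s)$, which is bounded. Its partial derivatives in $s$ and $\Delta$ are $O(\theta_j\kappa_0(s))$ and $O(1)$, and its second partial derivatives are $O(\kappa_0(s))$. Hence $[\rho(s)/\rho(u_J)]\le C$.

*The near part.* Here $\theta\le s\le2\theta$, so $[1/\rho(s)]\le C$. View $\mathcal NB_b^{\rm near}$ as a function of $t_0=s/\theta$ and $\zeta=z_{j-1}$. For $j=2$, the ratio of weights in its definition is $1$. For $j\ge3$, the ratio is
$$\exp\big(\psi(\zeta)-\psi(\zeta+t-t_0)\big).$$
Its partial derivatives of order at most two are bounded by $Ce^{C|t|}$. Those that involve $\zeta$ are bounded by $Ce^{C|t|}\kappa(\zeta)$, because $\psi''(\zeta+t')\le Ce^{|t'|}\kappa(\zeta)$ for every $t'$.

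Lemma 4.7 gives $\int e^{C|t|}|B_b^{\rm near}(\theta t)|\,dt\le C\delta$. So the partial derivatives of $\mathcal NB_b^{\rm near}$ of order at most two are $O(\delta)$, and those that involve $\zeta$ are $O(\delta\kappa(\zeta))$. The chain rule gives $[\mathcal NB_b^{\rm near}]\le C\delta Y$.

*The far part.* Write $B_b^{\rm far}(s)/\rho(s)=\bar\omega(s/\theta)f(s)$, where
$$f(s)=\mathbf E[\mathrm{He}_b(z'_j)(p(s)-1)],\qquad p(s)=\tilde\rho(s+Z)/\rho(s).$$
Since $[\bar\omega(s/\theta)]\le CY$, it suffices to show that, for $s\ge\theta$,
$$|f|\le C\delta,\qquad|f'|\le C\delta\,\kappa_0(s)^{1/2},\qquad|f''|\le C\delta\,\kappa_0(s).\tag{8}$$

If $|Z|\le s/2$, then $p=\exp(\Psi(s)-\Psi(s+Z))$. The bounds on $\Psi'$, $\kappa_0$ and $\kappa_0'$ give
$$|p-1|\le C|Z|e^{C|Z|},\qquad|p'|\le C|Z|e^{C|Z|}\kappa_0(s),\qquad|p''|\le C|Z|e^{C|Z|}\kappa_0(s)/\theta .$$
By (2), $\mathbf E[|\mathrm{He}_b(z'_j)|\,|Z|e^{C|Z|}]\le C\theta_j=C\delta\theta$. So this event contributes within the bounds (8).

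If $|Z|>s/2$, then $|p-1|$, $|p'|$ and $|p''|$ are at most $C\theta^{-2}e^{C|Z|}$. By (2) and $\theta_j/s\le\delta\le\theta$, this event contributes at most
$$C\theta^{-2}e^{-cs/\theta_j}\le C\theta^{-2}(\theta_j/s)^4\le C(\theta_j/s)^2\le C\delta^2\min\{1,\kappa_0(s)\}.$$
The last step uses that $(1+\ln^2s)/s$ is decreasing and that $\theta(1+\ln^2\theta)\le C$. This proves (8). $\square$

*Proof of Theorem 4.3.* Lemma 4.8 and (1) give $[G]\le Cc_1$, and in particular $|G|\le1/2$. By Lemma 4.6(i) and (1), $F\,\mathrm{sign}(u_m)\in[0,1]$. The function $G$ is supported where $u_J$ and $u_m$ are both positive. So $A_y\ge0$.

The marginal is $\mu(z)(1+G(z)+G(-z))$. It is even and lies between $\mu/2$ and $2\mu$. It has mass one because $\mathbf ED_b=0$. Near the hyperplane $u_J=0$ it equals $\mu$. Away from that hyperplane, the Hessian of its negative logarithm is at least $(c-Cc_1)Q_z\ge0$. It is therefore log-concave.

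Lemmas 4.6 and 4.7 give all the conditions $(*_j)$. The noise rate is $\frac12\sum_{j>J}\int\mu|e_j|X_j$, which Lemma 4.6(iii) bounds. $\square$

### 4.5 From chains to rounds

The next lemma says that matched moments hide a random plane. Its proof is in Appendix B.

**Lemma 4.9.** *Let $H:\mathbb R^2\to\mathbb R$ satisfy $|H(\zeta)|\le e^{-c\|\zeta\|}$, and suppose that all its moments of degree at most $k$ vanish. Let $V$ be a uniformly random $n\times2$ matrix with orthonormal columns. Let $x^\perp$ be standard Gaussian on the orthogonal complement of its columns. Then, for every fixed $q:\mathbb R^n\to[-1,1]$,*
$$\mathbf E_V\Big|\int H(\zeta)\,\mathbf E_{x^\perp}q(V\zeta+x^\perp)\,d\zeta\Big|\le Cn^{-k/4}.$$

**Lemma 4.10.** *Assume (1) and $d\ge2m$. For every learner with cost $N$ and fewer than $m$ rounds, there is an instance, with the noise rate of Theorem 4.3, on which its error is at least $c\theta_m$ with probability at least $\frac12-CN^2md^{-k/4}$.*

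*Proof.* *The instances.* Take the chain from Theorem 4.3. Its marginal is even, so $z$ has mean zero. The conditions $(*_j)$ give $\mathbf E[z_iz_j]=\mathbf 1\{i=j\}$ whenever $\max\{i,j\}\ge2$. Comparison with $\mu$ shows that the variance of $z_1$ is between two positive constants. Rescale $z_1$ to have unit variance. This preserves log-concavity, the chain conditions and the linearity of the target.

Draw a uniformly random orthonormal sequence $v_1,\dots,v_m$ in $\mathbb R^d$. Let $P_t$ be the law of $(\sum_{i\le t}z_iv_i+x^\perp,\ y)$, where $x^\perp$ is an independent standard Gaussian orthogonal to $v_1,\dots,v_t$. The instance is $P=P_m$, and its marginal is isotropic log-concave. Note that $P_t$ depends only on $v_1,\dots,v_t$.

*One query.* Let $A^{(j)}$ be the density of $(z_{\le j},y)$, and put $H_j=A^{(j)}-A^{(j-1)}\varphi(z_j)$. By $(*_j)$, for fixed $(z_{\le j-2},y)$, all moments of $H_j$ in $(z_{j-1},z_j)$ of degree at most $k$ vanish.

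Before the rescaling we had
$$A_y\le2\mu\le2\rho(z_1)\prod_{i\ge2}e^{\pi\theta_i|z_i|}\nu(z_i),$$
and the $i$th factor of the product has integral $1+O(\theta_i)$. So $|H_j|$ is at most $e^{-c\|(z_{j-1},z_j)\|}$ times a function of $z_{\le j-2}$ with integral at most $C$.

Suppose that $q$ is determined by $v_1,\dots,v_{t-1}$ and independent randomness, and let $j>t$. Condition on that randomness and on $v_1,\dots,v_{j-2}$. Then $q$ is fixed, and $(v_{j-1},v_j)$ is a random orthonormal pair in a space of dimension at least $d/2$. Applying Lemma 4.9 for each $(z_{\le j-2},y)$ and integrating gives $\mathbf E|\mathbf E_{P_j}q-\mathbf E_{P_{j-1}}q|\le Cd^{-k/4}$. Summing over $j>t$,
$$\mathbf E\,\big|\mathbf E_Pq-\mathbf E_{P_t}q\big|\le Cmd^{-k/4}.\tag{9}$$

*All rounds.* In an *ideal run*, answer each query of round $t$ by $\mathbf E_{P_t}q$. By induction, the queries of round $t$ depend only on $v_1,\dots,v_{t-1}$ and the learner's coins. By (9), Markov's inequality and a union bound, all answers are legal except with probability $CN^2md^{-k/4}$. The real oracle gives the ideal answer whenever it is legal, and the exact answer otherwise. So the two runs agree except with that probability.

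*The output.* The output $h$ of the ideal run is unchanged if $v_m$ is negated. In the coordinates before rescaling, the two corresponding targets are $\mathrm{sign}(u_{m-1}\pm\theta_mz_m)$. They disagree on the set
$$|u_{m-1}|<\theta_m,\qquad1\le|z_m|\le2,\qquad\sum_{1<i<m}\theta_i|z_i|\le1 .$$
On this set, both marginal densities are at least $c\prod_{i\ge2}\nu(z_i)$. Integrating over $z_1$ first shows that the two errors of $h$ add up to at least $c\theta_m$. The two signs of $v_m$ are equally likely, so the ideal run has error at least $c\theta_m/2$ with probability at least $1/2$. By averaging, some fixed $v_1,\dots,v_m$ gives the required instance. $\square$

*Proof of Theorems 1.1(b) and 1.2(b).* Take $k=8\lceil K\rceil+8$. We may assume that $\epsilon$ is small, since otherwise the claims are empty for large $C$. For a small constant $\alpha$, consider the sequence
$$\theta_1=1,\qquad\theta_j=\frac{\alpha^j\theta_{j-1}^2}{1+\ln^2\theta_{j-1}} .$$
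Its terms contribute at most $c_1/2$ to each sum in (1). The numbers $\ell_j=\ln(1/\theta_j)$ satisfy
$$\ell_j=2\ell_{j-1}+j\ln(1/\alpha)+\ln(1+\ell_{j-1}^2).$$
Using $\ln(1+\ell^2)\le\ell$ gives $\ell_j=O(3^j)$. Substituting this back gives $\ell_j=2\ell_{j-1}+O(j)$, and hence $\ell_j=\Theta(2^j)$. Let $L$ be a large constant, depending on $k$ and, in the noisy case, on $c_0$.

*Without noise.* Let $J=m$ be the last index with $\theta_m\ge L\epsilon$. Then $m=\log_2\ln(1/\epsilon)\pm O(1)$.

*With noise.* Let $J$ be the last index with $\theta_J\ge\sqrt\eta$, so that $J=\log_2\ln(1/\epsilon)\pm O(1)$. Put $L_1=L$ and $L_{i+1}=\exp(L_i^2)$. Let $I$ be the largest integer with $L_{I+1}\le\eta^{-1/2}$. Since $3L_{i+1}^2\le\exp(3L_i^2)$, we have $I\ge\log^*(1/\epsilon)-O(1)$.

Set $m=J+I$, and replace the scales after $\theta_J$ by $\theta_{m+1-i}=\eta L_i$ for $1\le i\le I$. Then
$$\delta_{m+1-i}\le L_i/L_{i+1}\le\exp(-L_i^2/2).$$
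For large $L$, condition (1) holds, and the noise rate is at most $C\eta\sum_i1/L_i\le\eta$. Also $\theta_m=Lc_0\epsilon$.

In both cases, $c\theta_m>\epsilon$ for large $L$, and $m=O(\ln\ln(1/\epsilon))$ is at most $d/2$. By Lemma 4.10, a learner with cost $d^K$ and fewer than $m$ rounds fails with probability at least $\frac12-C/d>\frac13$. $\square$

## 5. Discussion

The two terms in the round complexity have different causes. The $\log_2\ln(1/\epsilon)$ term comes from not knowing the marginal: log-concavity ties nearby slices together tightly enough to square the error, and no more. The $\log^*(1/\epsilon)$ term is the additional price of tolerating noise at a rate proportional to the final error.

The additive constant in our lower bounds depends on the exponent $K$, and we have not determined how. The lower bounds also apply to distribution-free learners on $\mathbb R^d$, but we do not claim that they are tight there. Our results do not cover corruption of the features, or private protocols in which a user speaks more than once.

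## References

- E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. 2022. The merged-staircase property. *COLT*.
- P. Awasthi, M.-F. Balcan, and P. M. Long. 2017. The power of localization for efficiently learning linear separators with noise. *J. ACM*.
- M.-F. Balcan, A. Broder, and T. Zhang. 2007. Margin based active learning. *COLT*.
- M.-F. Balcan and V. Feldman. 2015. Statistical active learning algorithms for noise tolerance and differential privacy. *Algorithmica*.
- M.-F. Balcan and P. M. Long. 2013. Active and passive learning of linear separators under log-concave distributions. *COLT*.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. 2019. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.
- X. Chen, W. Jing, W. Liu, and Y. Zhang. 2024. Distributed estimation and inference for semiparametric binary response models. *Annals of Statistics*.
- Y. Dagan and V. Feldman. 2020. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.
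- A. Daniely and V. Feldman. 2019. Locally private learning without interaction requires separation. *NeurIPS*.
- I. Diakonikolas, D. M. Kane, and A. Stewart. 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- I. Diakonikolas, D. M. Kane, and A. Stewart. 2018. Learning geometric concepts with nasty noise. *STOC*.
- I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. 2020. Non-convex SGD learns halfspaces with adversarial label noise. *NeurIPS*.
- I. Diakonikolas, D. M. Kane, L. Ren, and Y. Sun. 2023. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. *NeurIPS*.
- M. Joseph, J. Mao, and A. Roth. 2020. Exponential separations in local differential privacy. *SODA*.
- S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. 2011. What can we learn privately? *SIAM J. Comput.*
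- M. Kearns. 1998. Efficient noise-tolerant learning from statistical queries. *J. ACM*.
- A. R. Klivans, P. M. Long, and A. Tang. 2009. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. *RANDOM*.
- L. Lovász and S. Vempala. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*.
- A. Nemirovski. 1994. On parallel complexity of nonsmooth convex optimization. *J. Complexity*.
- A. Smith, A. Thakurta, and J. Upadhyay. 2017. Is interaction necessary for distributed private learning? *IEEE Symposium on Security and Privacy*.
- J. Su, J. Xu, and D. Wang. 2022. On PAC learning halfspaces in non-interactive local privacy model with public unlabeled data. arXiv:2209.08319.

## Appendix A. Initialization

Let $\tau$ be a small absolute constant, and take $c_0\le\tau^4$, so that $\eta\le\tau^4$. On the unit ball, consider the rescaled hinge loss
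$$\mathcal L(w)=\mathbf E\max\{0,\ 1-y\,w\cdot x/\tau\}.$$
By Lemma 2.1 and the Cauchy–Schwarz inequality, $\mathcal L(w^*)\le C\tau+\eta+\sqrt\eta/\tau=O(\tau)$.

The subgradient $-\tau^{-1}\mathbf E[yx\,\mathbf 1\{y\,w\cdot x<\tau\}]$ has norm at most $1/\tau$ by isotropy. One round estimates it to within $\tau$ in Euclidean norm. After $n$ steps of projected subgradient descent, the average iterate $\bar w$ satisfies the standard bound
$$\mathcal L(\bar w)\le\mathcal L(w^*)+O\big(1/(\tau\sqrt n)\big)+2\tau.$$
For $n=\lceil\tau^{-4}\rceil$ this is $O(\tau)$. So $\bar w\ne0$, and $\mathrm{err}(\bar w)\le\mathcal L(\bar w)+\eta=O(\tau)$. For small $\tau$, Lemma 2.1(c) gives $\angle(\bar w,w^*)\le\theta_0$.

## Appendix B. Proof of Lemma 4.9

The argument adapts the correlation bound of Diakonikolas et al. [2017]. As in Diakonikolas et al. [2023], truncation handles tails that are heavier than Gaussian. Norms and inner products of functions are taken under the standard Gaussian measure.

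Let $f:\mathbb R^2\to\mathbb R$ have only Hermite components of degree at least $\ell\ge1$. Put $f_V(x)=f(V^\top x)$, and let $V'$ be an independent copy of $V$. On the components of degree $i$, the pairing of $f_V$ with $f_{V'}$ is given by $(V^\top V')^{\otimes i}$. Hence
$$|\langle f_V,f_{V'}\rangle|\le\|V^\top V'\|_{\rm op}^\ell\,\|f\|^2.$$
Each of the four entries of $V^\top V'$ is distributed as a coordinate of a random unit vector, so its $2\ell$th moment is at most $(2\ell/n)^\ell$. Minkowski's inequality, applied to the squared Frobenius norm, gives $\mathbf E\|V^\top V'\|_{\rm op}^{2\ell}\le(8\ell/n)^\ell$. By Cauchy–Schwarz and $\|q\|\le1$,
$$\mathbf E\langle q,f_V\rangle^2=\langle q\otimes q,\ \mathbf E\,f_V\otimes f_V\rangle\le\big(\mathbf E\langle f_V,f_{V'}\rangle^2\big)^{1/2}\le(8\ell/n)^{\ell/2}\|f\|^2.\tag{10}$$

We may assume that $n$ is large. Let $T=\ln^2n$ and $L=\lceil T^2\rceil$, and now put
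$$f(\zeta)=\frac{H(\zeta)\,\mathbf 1\{\|\zeta\|\le T\}}{\varphi(\zeta_1)\varphi(\zeta_2)}.$$
The integral in the lemma differs from $\langle q,f_V\rangle$ by $O(e^{-cT/2})$. Since the moments of $H$ vanish, the part of $f$ of degree at most $k$ has norm $O(e^{-cT/2})$.

By the three-term recurrence, each orthonormal product Hermite polynomial of degree $\ell$ is at most $(1+T)^\ell$ in absolute value on $\|\zeta\|\le T$. So the part of $f$ of degree $\ell$ has norm at most $C\sqrt{\ell+1}\,(1+T)^\ell$. Also $\|f\|\le Ce^{T^2/4}$.

Apply (10) to each degree from $k+1$ to $L$, and once to all higher degrees together. The quantity in the lemma is then at most
$$Ce^{-cT/2}+C\sum_{\ell=k+1}^L\sqrt{\ell+1}\,\Big(\frac{8L(1+T)^4}n\Big)^{\ell/4}+Ce^{T^2/4}\Big(\frac{8L}n\Big)^{L/4}=O(n^{-k/4}).\qquad\square$$

## Appendix C. Private and short messages

*Proof of Corollary 1.3.* For the upper bounds, assign each query to $O(N^2\log N)$ fresh users. Each user rounds $q(x,y)$ to a random sign with that mean and applies randomized response. By Hoeffding's inequality, the rescaled averages answer all $N$ queries to within $1/N$ with probability at least $2/3$. The number of rounds is unchanged.

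For the lower bounds, note that the law of a user's message $o$, given $(x,y)$, has density at most $\Gamma$ with respect to a probability measure $\lambda$ that does not depend on $(x,y)$. Here $\Gamma=O(1)$ for private messages and $\Gamma=\mathrm{poly}(d)$ for short ones. Write this density as $\Gamma q_o(x,y)$, with $0\le q_o\le1$. The total variation distance between the message laws under $P$ and under $P_t$ is at most
$$\Gamma\int\big|\mathbf E_Pq_o-\mathbf E_{P_t}q_o\big|\,d\lambda(o).$$

In the ideal run, let the users of round $t$ draw their examples from $P_t$. The requests of that round then depend only on $v_1,\dots,v_{t-1}$ and independent randomness, so (9) applies to every $q_o$. With $N$ users, the real and ideal runs can be coupled to agree except with probability $CN\Gamma md^{-k/4}$. This is $O(1/d)$ for a large enough constant $k$. The remaining steps of Section 4.5 are unchanged. $\square$
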